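# Optimal order of convergence for large-scale nonlinear model predictive control on a chain of processors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear model predictive control; Parallel algorithm; Order of convergence; Lower bound

## Abstract

Limits on the local order of convergence are established for solvers of nonlinear model predictive control that assign each of $N$ stages to its own processor. As in the method of Deng and Ohtsuka, matrices advance by one stage per iteration, while vectors may cross the whole horizon. Arbitrary semialgebraic computations and unlimited memory are allowed, and the order is measured in the worst case over regular problems with Lipschitz second derivatives. Among all methods with the communication pattern of Deng and Ohtsuka, the best order tends to the root of $t^N=t^{N-1}+1$ as the state dimension grows, and their method attains this value. Among all patterns that send a bounded number of vectors over each link per iteration, the best order is $1+2(\ln N-\ln\ln N+O(1))/N$, provided that the state dimension exceeds a constant multiple of $N$. A two-sided correction method attains it. In this regime, the asymptotic number of iterations can therefore be halved, and no more.

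## 1. Introduction

Nonlinear model predictive control (NMPC) requires an optimal control problem to be solved within every sampling period. Newton's method does this with quadratic convergence, but its Riccati recursion passes a matrix through the stages one after another (Rao, Wright, & Rawlings, 1998). Parallel factorizations shorten the recursion by combining the matrices of distant stages (Nielsen & Axehill, 2015). Overlapping decompositions keep the computations local and come with linear convergence guarantees (Bhan, Mahoney, & Na, 2026; Na, Shin, Anitescu, & Zavala, 2022).

The method of Deng and Ohtsuka (2019), implemented in ParNMPC (Deng & Ohtsuka, 2022), lies between these approaches. Each stage uses the matrix that its successor computed in the previous iteration, so all factorizations run concurrently. Only two sweeps of vectors remain sequential, and the convergence is still superlinear. Information thus travels at two speeds: a vector crosses the horizon within an iteration, whereas a matrix advances by one stage. It is natural to ask whether the delay of the matrices can be compensated, for instance by extrapolating them, by applying secant updates, or by sending compressed corrections with the sweeps.

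Existing lower bounds do not answer this question. The theory of optimal order limits the number of function evaluations (Brent, Winograd, & Wolfe, 1973; Kung & Traub, 1974). Abelson (1980) and Luo and Tsitsiklis (1993) bound the number of real messages needed for exact computation, the latter using field extensions. For distributed optimization, Arjevani and Shamir (2015) prove multi-round bounds under a span assumption and a one-round bound without it. Dereziński, Epperly, and Meyer (2026) treat linear systems accessed through matrix–vector products. None of these models has whole Hessians arriving after a delay. Moreover, vector-sized messages can carry enough second-order information for superlinear convergence (Zhang, You, & Başar, 2022), so a convincing bound must allow arbitrary message contents.

In this paper, such a bound is proved together with a matching algorithm. We assume that each processor evaluates only its own stage and that its computations are semialgebraic. The order is measured in the worst case, and the state dimension $n_x$ is at least a constant multiple of $N$. Two results are obtained. First, for methods that sweep $\ell\le 2^D$ times to and from a fixed stage, at distance $D$ from the farther end of the horizon, the optimal order tends to the root of $t^D(t-1)=\ell$ as $n_x\to\infty$. Second, any method that sends at most $sn_x$ numbers over each link in its sweeps has an order $\rho$ satisfying

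$$(\rho-1)\big(\rho^{\lfloor N/2\rfloor}-1\big)\le 6s\qquad\text{if } n_x\ge 60sN .$$

Both bounds hold even though neighboring processors may pass on their entire memories once per iteration.

The proof adapts several known ideas. One is the alternation between two parties in pointer chasing (Nisan & Wigderson, 1993), and another is the moving cut used in network lower bounds (Nanongkai, Das Sarma, & Pandurangan, 2011). A third is the observation of Arjevani and Shamir (2015) that a short message about a matrix says little about its product with an unknown vector. Here they are combined with a sequence of shrinking Hessian perturbations, many of which are in transit at once. Information is measured by transcendence degree.

Section 2 defines the problems and the class of methods. Section 3 gives the algorithm, and Section 4 proves the lower bounds. The two are compared in Section 5, and Section 6 concludes.

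## 2. Problem formulation

### 2.1. Nonlinear model predictive control

For $N\ge2$, consider the problem in the reverse-time form of Deng and Ohtsuka (2019):

$$
\min\ \sum_{i=1}^N L_i(u_i,x_i)\quad\text{s.t.}\quad x_0=\bar x_0,\quad x_{i-1}+\mathscr F_i(u_i,x_i)=0,\quad C_i(u_i,x_i)=0, \tag{1}
$$

where $x_i\in\mathbb R^{n_x}$ and $u_i\in\mathbb R^{n_u}$. The parameters and the terminal cost are absorbed in the stage functions.

Let $\mathcal V_i=(\lambda_i,\mu_i,u_i,x_i)$, and let $\mathcal G_i(\mathcal V_i)$ be the gradient of $L_i+\lambda_i^T\mathscr F_i+\mu_i^TC_i$, with $\bar x_0$ added to the first block of $\mathcal G_1$. The Euler–Lagrange equations are

$$
\mathcal U_i(\mathcal V):=\mathcal G_i(\mathcal V_i)+\sum_{|j-i|=1}\mathcal B_{ij}\mathcal V_j=0,\qquad i=1,\dots,N. \tag{2}
$$

The constant matrix $\mathcal B_{i,i-1}$ places $x_{i-1}$ in the first block, and $\mathcal B_{i,i+1}$ places $\lambda_{i+1}$ in the last block.

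### 2.2. Notations and order of convergence

Norms are Euclidean or spectral. The Jacobian $J=\mathcal U'$ is block tridiagonal, with diagonal blocks $J_i$ and principal submatrices $J_{i:j}$ on stages $i,\dots,j$. The superscripts $k$ and $*$ refer to the $k$th iterate and the solution.

For fixed dimensions, $\mathcal P_\kappa$ denotes the class of problems (1), each with a solution $\mathcal V^*$ of (2), such that $J$ is $\kappa$-Lipschitz on the unit ball around $\mathcal V^*$ and

$$\|(J^*_{1:i})^{-1}\|\le\kappa,\qquad \|(J^*_{i:N})^{-1}\|\le\kappa,\qquad i=1,\dots,N .$$

An *$\epsilon$-start* consists of a point $\mathcal V^0$ and matrices $\hat J_i$ with $\|\mathcal V^0-\mathcal V^*\|\le\epsilon$ and $\|\hat J_i-J_i^*\|\le\epsilon$. It represents a warm start from the previous sampling instant.

**Definition 1.** A method *has order* $\rho>1$ if, for every $\kappa$, there is $c>0$ such that, for each fixed $k$,

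$$\sup\|\mathcal V^k-\mathcal V^*\|=O\big(\epsilon^{c\rho^k}\big)\qquad(\epsilon\to0).$$

The supremum is over $\mathcal P_\kappa$ and all $\epsilon$-starts. The implied constant may depend on $k$.

### 2.3. Chain methods

Processor $i$ is assigned to stage $i$. Its memory initially holds $\bar x_0$, $\epsilon$, and the whole $\epsilon$-start, and it retains everything that the processor obtains.

**Definition 2.** A *chain method with traffic* $s\in\mathbb N$ performs the following steps in iteration $k=0,1,\dots$

1. *Evaluation.* Each processor evaluates the functions of its own stage, with their first and second derivatives, at finitely many points of its choice.
2. *Matrix exchange.* Each processor receives copies of the memories that its neighbors had at the beginning of the iteration.
3. *Sweeps.* Neighbors send real numbers to each other in any prescribed order, at most $sn_x$ over each link. Processor $i$ then outputs $\mathcal V_i^{k+1}$.

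Every evaluation point, transmitted number, and output is a semialgebraic function of the processor's current memory. These functions and the schedule may depend on $k$ and on the dimensions.

The method is of *type* $(m,\ell)$, where $2\ell\le s$, if two further conditions hold. The copies in Step 2 travel only toward processor $m$. Step 3 consists of $\ell$ rounds, in each of which numbers travel first only toward $m$ and then only away from $m$.

**Remark 1.** Semialgebraic functions include all bounded sequences of arithmetic operations, roots, and comparisons, as well as exact eigenvalue decompositions. Undefined operations are taken to return zero. Some restriction of this kind is necessary, since interleaving digits would encode a matrix in one real number.

## 3. Two-sided correction method

### 3.1. Motivation

In the method of Deng and Ohtsuka, the Jacobian of stage $N$ reaches stage 1 after $N-1$ iterations. Eliminating from both ends toward a stage $m$, as in the twisted factorization (van der Vorst, 1987), reduces the largest delay to

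$$D_m:=\max\{m-1,\,N-m\}.$$

The smallest value of $D_m$ is $\lfloor N/2\rfloor$. Additional sweeps can be used for iterative refinement.

### 3.2. Algorithm

For $i\ne m$, let $p(i)$ be the neighbor of $i$ nearer to $m$. Let $\mathrm{ch}(i)$ be the set of neighbors of $i$ farther from $m$. Terms containing $p(m)$ are omitted. Define

$$
H_i^k=\Big(J_i^k-\sum_{j\in\mathrm{ch}(i)}\mathcal B_{ij}H_j^{k-1}\mathcal B_{ji}\Big)^{-1}. \tag{3}
$$

For $k<0$, set $J_i^k=\hat J_i$ and $H_i^k=\hat H_i$, where $\hat H$ is obtained from $\hat J$ by the same recursion without delay.

**Algorithm 1** ($k$th iteration).

Evaluate $\mathcal G_i^k$ and $J_i^k$, compute (3) in parallel, and set $\mathcal W=\mathcal V^k$. Repeat the following round $\ell$ times.

- From the ends toward $m$, compute
$$\tilde{\mathcal W}_i=\mathcal W_i-H_i^k\Big(\mathcal G_i^k+J_i^k(\mathcal W_i-\mathcal V_i^k)+\mathcal B_{i,p(i)}\mathcal W_{p(i)}+\sum_{j\in\mathrm{ch}(i)}\mathcal B_{ij}\tilde{\mathcal W}_j\Big).$$
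- From $m$ toward the ends, compute
$$\mathcal W_i^+=\tilde{\mathcal W}_i-H_i^k\mathcal B_{i,p(i)}\big(\mathcal W^+_{p(i)}-\mathcal W_{p(i)}\big).$$
- Replace $\mathcal W$ by $\mathcal W^+$.

Output $\mathcal V^{k+1}=\mathcal W$.

In a round, processor $i$ sends $\mathcal B_{p(i),i}\tilde{\mathcal W}_i$ inward and receives $\mathcal B_{i,p(i)}\mathcal W^+_{p(i)}$, which it keeps for the next round. Each message consists of $n_x$ numbers. Algorithm 1 is therefore of type $(m,\ell)$ with traffic $2\ell$, and it uses one inversion per processor. For $m=\ell=1$, it generates the iterates of Deng and Ohtsuka (2019).

Let $\rho_{D,\ell}$ denote the unique root greater than one of

$$t^D(t-1)=\ell. \tag{4}$$

Equations of this form are familiar from the analysis of secant methods (Ortega & Rheinboldt, 1970).

**Theorem 1.** *Let $\rho=\min\{2,\rho_{D_m,\ell}\}$. For every $\kappa$, there are $c_0,\epsilon_0>0$ such that Algorithm 1 satisfies*

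$$\|\mathcal V^k-\mathcal V^*\|\le(c_0\epsilon)^{\rho^k},\qquad k\ge0,$$

*for all problems in $\mathcal P_\kappa$ and all $\epsilon$-starts with $\epsilon\le\epsilon_0$. In particular, it has order $\rho$.*

The proof is given in Appendix A.

## 4. Lower bounds

The main result limits the order of every chain method.

**Theorem 2.** *Consider problems with $n_u=n_x$ and without the constraints $C_i$. Suppose that a chain method with traffic $s$ has order $\rho$.*

*(a) If $D=\lfloor N/2\rfloor$ and $n_x\ge120sD$, then*

$$(\rho-1)(\rho^D-1)\le6s. \tag{5}$$

*(b) If the method is of type $(m,\ell)$ and $d:=\lfloor n_x/(120s)\rfloor\ge D_m$, then*

$$\rho\le\rho_{D_m,\ell}+\frac{2\ell}{\rho_{D_m,\ell}^{\,d}-1}. \tag{6}$$

The proof has three parts. Section 4.1 constructs problems whose solutions are approached by corrections alternating between the two ends of the horizon. Section 4.2 provides a measure of what one side of the chain knows about the other. Section 4.3 shows that no method gets ahead of the alternating corrections.

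Write $n=n_x$ and $q=\lfloor n/4\rfloor$. We call processors $1,\dots,m$ *side A*, the remaining processors *side B*, and the link $(m,m+1)$ the *cut*. The parameters of the construction are chosen as follows.

| Case | $m$ | $d_A$ | $d_B$ | $S$ |
|---|---|---|---|---|
| (a) | $D$ | $D$ | $D$ | $3s$ |
| (b) | as given | $d$ | $D_m$ | $\ell$ |

In case (b) we assume $D_m=N-m$. Otherwise, the roles of the two ends are interchanged throughout. In both cases, $s+2S\le7s$ and $n\ge120s\max\{d_A,d_B\}$, so

$$
(s+2S)\,n\max\{d_A,d_B\}\le\frac{n(n-6)}{16}\le q^2,\qquad 6q\ge n. \tag{7}
$$

### 4.1. Construction of the problems

Fix a number of iterations $K$, a vector $b\in\mathbb R^n$, and symmetric matrices $A_j,B_j$ of norm at most $2^{-j}$ for $0\le j<K$. These data do not depend on $\epsilon$. From now on, a bar denotes the limit as $\epsilon\to0^+$.

Let $\chi$ be a $C^3$ piecewise polynomial with rational coefficients and breakpoints, equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. Put $g_A(x)=\frac12\chi(\|x\|^2)x^TAx$. The problem is

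$$
\min\ \frac12\sum_{i=1}^N\big(\|u_i\|^2+\|x_i\|^2\big)+\phi(x_1)+\psi(x_N),\qquad x_i=x_{i-1}+u_i,\quad x_0=0, \tag{8}
$$

where

$$
\phi(x)=\sum_{j<K}r_j^3\,g_{A_j}\!\Big(\frac{x-\zeta_1^j}{r_j}\Big),\qquad
\psi(x)=\epsilon^3b^Tx+\sum_{j<K}r_j^3\,g_{B_j}\!\Big(\frac{x-\zeta_N^j}{r_j}\Big). \tag{9}
$$

It remains to specify the radii $r_j$ and the centers $\zeta^j\in\mathbb R^{Nn}$.

Let $\alpha(k)=\max\{0,k-d_A+1\}$ and $\beta(k)=\max\{0,k-d_B+1\}$. Starting from $r_0=\epsilon^2$ and $\sigma_0=\epsilon^3$, set

$$
r_{k+1}=\epsilon\,\sigma_k r_{\alpha(k)},\qquad \sigma_{k+1}=\sigma_k\big(r_{\alpha(k)}r_{\beta(k)}\big)^S. \tag{10}
$$

These are powers of $\epsilon$, and induction gives

$$\sigma_k=o(r_k),\qquad r_{k+1}=o(\sigma_k). \tag{11}$$

Eliminating the inputs turns the quadratic sum in (8) into $\frac12X^T(T\otimes I)X$, where $X=(x_1,\dots,x_N)$. The matrix $T\succeq I$ is tridiagonal, with diagonal $(3,\dots,3,2)$ and off-diagonal entries $-1$. Hence

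$$\gamma:=(T^{-1})_{1N}=(T^{-1})_{N1}=1/\det T\ne0 .$$

Let $Q_k(X)$ be the quadratic cost obtained by keeping only the terms $j\le k$ of the sums in (9) and replacing $\chi$ by 1. Let $E_1$ and $E_N$ be the injections into the first and last blocks. Then

$$
\nabla^2Q_k=W_k+E_1\tilde A_kE_1^T+E_N\tilde B_kE_N^T,\qquad
\tilde A_k=\sum_{j=\alpha(k)}^kr_jA_j,\quad \tilde B_k=\sum_{j=\beta(k)}^kr_jB_j .
$$

The matrix $W_k$ involves only the older matrices, namely $A_j$ with $j<\alpha(k)$ and $B_j$ with $j<\beta(k)$. Its limit is $T\otimes I$.

A triple $(z,\sigma,w)$ is called an *A-state* if $\nabla Q_k(z)=\sigma E_1w$, and a *B-state* if $\nabla Q_k(z)=\sigma E_Nw$. A *move* from a B-state is given by

$$
\begin{gathered}
y=\big(I+\tilde B_kE_N^TW_k^{-1}E_N\big)^{-1}w,\qquad v=W_k^{-1}E_Ny,\\
z'=z-\sigma v,\qquad \sigma'=\sigma r_{\alpha(k)},\qquad w'=-r_{\alpha(k)}^{-1}\tilde A_kv_1 .
\end{gathered} \tag{12}
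$$

Since $(W_k+E_N\tilde B_kE_N^T)v=E_Nw$, the result is an A-state. By (11), $w'$ is bounded whenever $w$ is, and

$$\bar w'=-\gamma A_{\alpha(k)}\bar w. \tag{13}$$

A move from an A-state is defined by interchanging $(A,\alpha,1)$ with $(B,\beta,N)$.

Start from the B-state $(0,\epsilon^3,b)$. For $k=0,\dots,K-1$, set $\zeta^k$ equal to the current $z$, and then make $2S$ moves. Adding the terms with index $k$ does not change the gradient at $\zeta^k$, so the current triple remains a B-state. By (10), its scale is $\sigma_k$. The final state is a B-state with scale $\sigma_K$.

**Lemma 1.** *For fixed $K$ and sufficiently small $\epsilon$, the following statements hold.*

*(i) Problem (8) is strongly convex and belongs to $\mathcal P_\kappa$, where $\kappa$ depends only on $N$ and $n$. The point $\mathcal V^0=0$ and the Jacobian for $\phi=\psi=0$ form an $\epsilon$-start.*

*(ii) Let $(z,\sigma,w)$ be a state, and let $Z$ be the point of a later state or the solution $X^*$. Then $(z_1-Z_1)/\sigma\to\gamma\bar w$ for a B-state, and $(z_N-Z_N)/\sigma\to\gamma\bar w$ for an A-state.*

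*(iii) We have $\sigma_K=\epsilon^{p_K}$ with $p_K\le c_1\tau^K$, where $c_1$ is independent of $K$ and $\tau>1$ is the unique solution of*

$$(\tau-1)(1-\tau^{-d_A})=S(\tau^{-d_A}+\tau^{-d_B}). \tag{14}$$

**Proof.** See Appendix B.

### 4.2. Measuring information

Every number that arises when a chain method is run on (8) is a semialgebraic function of $\epsilon$. We identify it with its germ at $0^+$. These germs form a real closed field $\mathbb K$, and each has a limit in $[-\infty,\infty]$ (Basu, Pollack, & Roy, 2006, Chapter 3).

Let $\Bbbk\subset\mathbb R$ be a countable field over which all functions of the method are defined. For $Y\subset\mathbb K$, let $\langle Y\rangle$ be the field of germs algebraic over $\Bbbk(\epsilon,Y)$. This field is real closed. By the Tarski–Seidenberg principle, it is therefore closed under semialgebraic functions defined over $\Bbbk$ (Basu et al., 2006, Chapter 2). In particular, *a processor whose memory lies in $\langle Y\rangle$ can compute only elements of $\langle Y\rangle$.*

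Let $\theta_A$ list the upper triangular entries of all $A_j$. Let $\theta_B$ list those of all $B_j$, together with the entries of $b$. Choose $\theta=(\theta_A,\theta_B)$ algebraically independent over $\Bbbk$, as almost every choice is, and put $\Omega=\langle\theta\rangle$.

We write $\operatorname{td}(Y\mid F)$ for the transcendence degree of $F(Y)$ over a field $F$. It is additive in towers and does not increase when $F$ is enlarged. For a field $\mathsf E\subset\mathbb K$, the limits of its bounded elements form a field $\bar{\mathsf E}\subset\mathbb R$.

**Lemma 2.** *If $\Bbbk(\epsilon)\subset\mathsf E\subset\mathsf F\subset\Omega$ are fields, then $\operatorname{td}(\bar{\mathsf F}\mid\bar{\mathsf E})=\operatorname{td}(\mathsf F\mid\mathsf E)$.*

Thus nothing is gained by placing several quantities at different orders of $\epsilon$ within one message.

The knowledge shared by the two sides is represented by a field $\mathsf P$, initially $\langle\emptyset\rangle$. The knowledge of each side is bounded by

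$$\mathsf A=\langle\mathsf P,\theta_A\rangle,\qquad \mathsf B=\langle\mathsf P,\theta_B\rangle .$$

To *publish* an element $y$ of $\mathsf A$ or of $\mathsf B$ means to replace $\mathsf P$ by $\langle\mathsf P,y\rangle$. Publishing an element of $\mathsf A$ leaves $\mathsf A$ unchanged, and likewise for $\mathsf B$.

**Lemma 3.** *After any finite sequence of publications, and for every $j$,*

$$\operatorname{td}(A_j\mid\bar{\mathsf B})=\operatorname{td}(A_j\mid\bar{\mathsf P}),\qquad \operatorname{td}(B_j\mid\bar{\mathsf A})=\operatorname{td}(B_j\mid\bar{\mathsf P}).$$

**Lemma 4.** *Let $F\subset F'\subset\mathbb R$ be fields, let $A$ be a real symmetric $n\times n$ matrix, and let $w\in(F')^n$. Suppose that*

$$\operatorname{td}(A\mid F')=\operatorname{td}(A\mid F)\ge\tfrac12n(n+1)-q^2,\qquad \operatorname{td}(w\mid F)\ge q\ge1.$$

*Then $\operatorname{td}(Aw\mid F')\ge n-2q$.*

Lemmas 2–4 are proved in Appendix C.

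### 4.3. Proof of the bounds

We run the method from the start in Lemma 1(i) and interleave its operations with the moves of Section 4.1. Everything that crosses the cut is published.

A move from a B-state is accompanied by two publications. First, the matrices $A_j$ occurring in $W_k$ are published. Second, the matrices $B_j$ occurring in $W_k$ and the vector $y$ of (12) are published. Moves from an A-state are treated symmetrically. Publications serve only the analysis and do not affect the method.

The events of iteration $k$ are ordered as follows.

1. Side A makes its evaluations. The memory copy going from $m$ to $m+1$, if any, is published.
2. The first move is made.
3. Side B makes its evaluations. The copy going from $m+1$ to $m$ is published, and all copies are delivered.
4. The sweeps are performed in $2S$ consecutive parts, with one move between successive parts.

In case (a), the parts are chosen so that at most $q$ numbers cross the cut in each. This is possible because $2Sq\ge sn$ by (7). In case (b), the parts are the $2\ell$ inward and outward halves of the rounds.

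We will show that three properties hold between events.

- **(P1)** The memories of sides A and B lie in $\mathsf A$ and $\mathsf B$, respectively. The current point $z$ and all earlier points lie in $\mathsf P$. The vector $w$ lies in $\mathsf A$ in an A-state and in $\mathsf B$ in a B-state.
- **(P2)** For small $\epsilon$, every evaluation of $\phi$ or $\psi$ made in an iteration $j$ lies outside the supports of its terms with index greater than $j$.
- **(P3)** In a B-state, $\operatorname{td}(\bar w\mid\bar{\mathsf A})\ge q$. In an A-state, $\operatorname{td}(\bar w\mid\bar{\mathsf B})\ge q$.

The delay of the matrix exchange enters through the next lemma.

**Lemma 5.** *If (P1) and (P2) have held up to some moment of iteration $k$, then at that moment*

$$\operatorname{td}(A_{\alpha(k)}\mid\bar{\mathsf P}),\ \ \operatorname{td}(B_{\beta(k)}\mid\bar{\mathsf P})\ \ge\ \tfrac12n(n+1)-q^2 .$$

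**Proof.** See Appendix D.

**Proof of Theorem 2.** Initially $z=0$ and $w=b$. The properties hold because $\operatorname{td}(b\mid\bar{\mathsf A})=n$ by Lemma 2. We proceed by induction over the events.

*Separation.* Suppose that (P1) and (P3) hold in a B-state, and let $Z$ be as in Lemma 1(ii). Then

$$\lim_{\epsilon\to0}\|x-Z_1\|/\sigma\in(0,\infty]\qquad\text{for every }x\in\mathsf A^n. \tag{15}$$

Indeed, if the limit were zero, then $(z_1-x)/\sigma\in\mathsf A^n$ would tend to $\gamma\bar w$. Since $\gamma$ is a nonzero rational number, $\bar w$ would lie in $\bar{\mathsf A}^n$, contrary to (P3). In an A-state, the same argument applies to $x\in\mathsf B^n$ and $Z_N$.

*Evaluations.* Processor 1 evaluates in a B-state with scale $\sigma_k$. For $j>k$, we have $r_j=o(\sigma_k)$, so (15) with $Z=\zeta^j$ places its evaluation point outside the support of the $j$th term. Processor $N$ evaluates in an A-state with scale $\sigma_kr_{\alpha(k)}=r_{k+1}/\epsilon$, and the same conclusion follows. This proves (P2).

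The values returned therefore involve only the evaluation point, $\epsilon$, the data of the processor's own side, and the centers $\zeta^0,\dots,\zeta^k$, which lie in $\mathsf P$. The other processors evaluate fixed polynomials with rational coefficients. Hence (P1) is preserved, and the argument can be repeated for each further evaluation.

*Moves.* Consider a move from a B-state, the other case being symmetric. The first publication leaves $\mathsf A$ unchanged, so afterward

$$\operatorname{td}(\bar w\mid\bar{\mathsf P})\ge\operatorname{td}(\bar w\mid\bar{\mathsf A})\ge q .$$

By Lemmas 3 and 5, Lemma 4 applies at this moment to $A_{\alpha(k)}$ and $\bar w$, with $F=\bar{\mathsf P}$ and $F'=\bar{\mathsf B}$. Together with (13), it gives

$$\operatorname{td}(\bar w'\mid\bar{\mathsf B})\ge n-2q\ge2q. \tag{16}$$

The entries of $W_k$, $\tilde B_k$, and $w$ now lie in $\mathsf B$, and hence so do those of $y$. The second publication is therefore admissible and leaves $\mathsf B$ unchanged, so (16) persists. Afterward, $v$ and $z'$ lie in $\mathsf P$, and $w'$ lies in $\mathsf A$. Thus (P1) holds, and (P3) holds with $2q$ in place of $q$.

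*Messages.* Messages preserve (P1), because those crossing the cut are published. In an A-state, only messages from side A can enlarge $\mathsf B$. In a B-state, only messages from side B can enlarge $\mathsf A$.

By the order of events, the memory copies are never of this kind. In case (b), the numbers in the sweeps are not of this kind either. In case (a), at most $q$ such numbers are sent between successive moves. By Lemma 2, they lower the degree in (P3) by at most $q$. This completes the induction.

*Conclusion.* After $K$ iterations, the output $x_1^K$ lies in $\mathsf A^n$, and the state is a B-state with scale $\epsilon^{p_K}$. By (15),

$$\lim_{\epsilon\to0}\|x_1^K-x_1^*\|/\epsilon^{p_K}>0 .$$

Since $\kappa$ does not depend on $K$, Definition 1 and Lemma 1(iii) give $c\rho^K\le p_K\le c_1\tau^K$ for every $K$. Hence $\rho\le\tau$. The left side of (14) is increasing and the right side is decreasing, so

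$$(\rho-1)(1-\rho^{-d_A})\le S(\rho^{-d_A}+\rho^{-d_B}). \tag{17}$$

In case (a), multiplying (17) by $\rho^D$ gives (5).

In case (b), write $\rho_*=\rho_{D_m,\ell}$ and $\delta=\rho_*^{-d}$. We may assume $\rho\ge\rho_*$. Then (17) and (4) yield $(\rho-1)(1-\delta)\le\ell\delta+\rho_*-1$. Since $\rho_*-1\le\ell$,

$$\rho-\rho_*\le\frac{(\ell+\rho_*-1)\delta}{1-\delta}\le\frac{2\ell}{\rho_*^d-1}.\qquad\square$$

**Remark 2.** Theorem 2 is a worst-case statement, and the problem (8) depends on $\epsilon$ and $K$. Faster convergence on an individual problem is not excluded. The restriction imposed on the methods concerns the flow of data. It does not cover solvers that combine matrices of distant stages within one iteration, or in which a processor evaluates stages other than its own.

## 5. Comparison of the bounds

The dimensions in this section are as in Theorem 2. The *optimal order* of a class of methods is the supremum of the orders of its members.

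### 5.1. Fixed communication pattern

Since $\rho_{D,\ell}\le2$ exactly when $\ell\le2^D$, Theorems 1 and 2(b) give the following result.

**Corollary 1.** *Fix $N$, $m$, and $\ell\le2^{D_m}$. If $n_x\to\infty$ with $2\ell\le s=o(n_x)$, then the optimal order of methods of type $(m,\ell)$ with traffic $s$ tends to $\rho_{D_m,\ell}$.*

For $m=\ell=1$, no method with the pattern of Deng and Ohtsuka has a higher dimension-independent order than theirs. This remains true if the messages in the sweeps are lengthened from $n_x$ to $o(n_x^2)$ numbers.

### 5.2. Arbitrary communication pattern

**Corollary 2.** *Fix $s\ge2$, and let $N\to\infty$ with $n_x\ge60sN$. The optimal order of chain methods with traffic $s$ is*

$$1+\frac{2\,(\ln N-\ln\ln N+O(1))}{N}.$$

*Algorithm 1 with $m=\lceil N/2\rceil$ and $\ell=1$ has an order of this form, whereas*

$$\rho_{N-1,1}=1+\frac{\ln N-\ln\ln N+O(1)}{N}.$$

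**Proof.** Put $x=D\ln\rho$. Since $\rho-1\ge\ln\rho$, inequality (5) gives $x(e^x-1)\le6sD$. Hence $x\le\ln D-\ln\ln D+O(1)$.

For $\rho=\rho_{D,1}\in(1,2)$, the inequalities $\ln\rho\le\rho-1\le2\ln\rho$ and (4) give $D/2\le xe^x\le D$. Hence $x=\ln D-\ln\ln D+O(1)$. Expanding $\rho=e^{x/D}$ for $D=\lfloor N/2\rfloor$ and for $D=N-1$ proves the claims. $\square$

A method of order $\rho$ doubles its guaranteed number of correct digits every $\ln2/\ln\rho$ iterations. By Corollary 2, this number can be reduced by a factor of $2+o(1)$ relative to the method of Deng and Ohtsuka, and by no more. Table 1 lists the orders guaranteed by Theorem 1 for the horizons used in their experiment.

**Table 1.** Order of Algorithm 1 with $\ell=1$.

| $N$ | 8 | 16 | 24 | 48 | 96 |
|---|---|---|---|---|---|
| $m=1$ | 1.232 | 1.140 | 1.104 | 1.061 | 1.036 |
| $m=N/2$ | 1.325 | 1.213 | 1.163 | 1.100 | 1.060 |

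Finally, we determine the traffic needed to restore the order of Newton's method.

**Corollary 3.** *Let $D=\lfloor N/2\rfloor$. A chain method of order two has traffic*

$$s\ge\min\Big\{\frac{2^D-1}{6},\ \frac{n_x}{120D}\Big\},$$

*and traffic $2^{D+1}$ suffices. For $n_x\ge20D\,2^D$, the least traffic that permits order two is therefore $\Theta(2^{N/2})$.*

**Proof.** Either $n_x<120sD$, or (5) holds with $\rho=2$. For sufficiency, apply Theorem 1 with $m=\lceil N/2\rceil$ and $\ell=2^D$. $\square$

## 6. Conclusion

This paper determines how the delay of the matrices limits the worst-case local order of semialgebraic chain methods in large state dimension. The method of Deng and Ohtsuka is optimal for its communication pattern in the limit $n_x\to\infty$. Eliminating from both ends asymptotically halves the number of iterations, and no other use of bounded traffic improves on this factor. The condition $n_x\ge60sN$ has not been optimized, and it excludes small systems with long horizons. The optimal order in that regime is not determined here.

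## Appendix A. Proof of Theorem 1

Write $D=D_m$. Let $e_k=\|\mathcal V^k-\mathcal V^*\|$ for $k\ge0$, let $e_k=\epsilon$ for $k<0$, and put $\eta_k=\max_{k-D\le j\le k}e_j$. The estimates below hold uniformly on $\mathcal P_\kappa$ as long as the errors so far are sufficiently small.

Let $H_i^*$ be the $(i,i)$ block of the inverse of $J^*_{1:i}$ for $i<m$, of $J^*_{i:N}$ for $i>m$, and of $J^*$ for $i=m$. Then $\|H_i^*\|\le\kappa$. By the Schur complement formula, these matrices satisfy (3) with $J_i^*$ in place of $J_i^k$.

Let $h_i=i-1$ for $i<m$, $h_i=N-i$ for $i>m$, and $h_m=D$. Matrix inversion is uniformly Lipschitz near matrices whose inverses have norm at most $\kappa$. Induction on $h_i$ therefore shows that $H_i^k$ exists and

$$\|H_i^k-H_i^*\|=O\Big(\max_{k-h_i\le j\le k}e_j\Big). \tag{A.1}$$

Let $M$ have the off-diagonal blocks of $J^k$ and the diagonal blocks

$$M_{ii}=(H_i^k)^{-1}+\sum_{j\in\mathrm{ch}(i)}\mathcal B_{ij}H_j^k\mathcal B_{ji}
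=J_i^k+\sum_{j\in\mathrm{ch}(i)}\mathcal B_{ij}(H_j^k-H_j^{k-1})\mathcal B_{ji}.$$

Every $j\ne m$ has $h_j\le D-1$. Thus (A.1) gives $\|M-J^k\|=O(\eta_k)$, and $M^{-1}$ is uniformly bounded.

For one round, put

$$R=\mathcal U^k+J^k(\mathcal W-\mathcal V^k),\qquad \tilde\Delta=\mathcal W-\tilde{\mathcal W},\qquad \Delta=\mathcal W-\mathcal W^+ .$$

The two sweeps read

$$\tilde\Delta_i=H_i^k\Big(R_i-\sum_{j\in\mathrm{ch}(i)}\mathcal B_{ij}\tilde\Delta_j\Big),\qquad \Delta_i=\tilde\Delta_i-H_i^k\mathcal B_{i,p(i)}\Delta_{p(i)} .$$

Substitution gives

$$(M\Delta)_i=(H_i^k)^{-1}\tilde\Delta_i+\sum_{j\in\mathrm{ch}(i)}\mathcal B_{ij}\tilde\Delta_j=R_i .$$

Let $\mathcal N$ be the Newton iterate from $\mathcal V^k$. Then $R=J^k(\mathcal W-\mathcal N)$, so

$$\mathcal W^+-\mathcal N=M^{-1}(M-J^k)(\mathcal W-\mathcal N).$$

Since $\|\mathcal N-\mathcal V^*\|=O(e_k^2)$, after $\ell$ rounds we have

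$$e_{k+1}\le\tfrac12c_0\big(e_k^2+\eta_k^\ell e_k\big)$$

for some $c_0\ge1$. For small $\epsilon$, this keeps all errors at most $\epsilon$, so the estimates remain valid.

Let $\xi=c_0\epsilon<1$. The bound $c_0e_j\le\xi^{\rho^j}$ holds for $j\le0$. If it holds for all $j\le k$, then

$$c_0e_{k+1}\le\tfrac12\big(\xi^{2\rho^k}+\xi^{\ell\rho^{k-D}+\rho^k}\big)\le\xi^{\rho^{k+1}},$$

because $\rho\le2$ and $\rho^D(\rho-1)\le\ell$. $\square$

## Appendix B. Proof of Lemma 1

(i) The terms with index $j$ in (9) have second derivatives of size $O(2^{-j}r_j)$ and third derivatives of size $O(2^{-j})$, uniformly in $x$. The Hessians of $\phi$ and $\psi$ are therefore $O(\epsilon^2)$, and their Lipschitz constants are bounded independently of $K$ and $\epsilon$. Strong convexity follows from $T\succeq I$.

For $\phi=\psi=0$, each $J_{i:j}$ is the Karush–Kuhn–Tucker matrix of a strictly convex quadratic program with linearly independent constraints, so it is nonsingular. Its inverse remains bounded under a perturbation of size $O(\epsilon^2)$. This gives $\kappa$.

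The proof of (ii) below shows that $X^*=O(\epsilon^3)$. Since $u_i^*=x_i^*-x_{i-1}^*$ and $\lambda_i^*=-u_i^*$, the stated data form an $\epsilon$-start.

(ii) Let $X^\circ$ minimize $Q_{K-1}$. Let $E$ stand for $E_1$ in an A-state and for $E_N$ in a B-state. In the final state,

$$(z-X^\circ)/\sigma=(\nabla^2Q_{K-1})^{-1}Ew\to(T^{-1}\otimes I)E\bar w .$$

In any other state, the next move subtracts $\sigma v$ from $z$, where $\bar v=(T^{-1}\otimes I)E\bar w$. All later displacements, including the one from the final point to $X^\circ$, are $o(\sigma)$. Taking the block at the opposite end proves (ii) with $X^\circ$ in place of $X^*$.

In particular, $X^\circ-\zeta^j=O(\sigma_j)=o(r_j)$ for every $j<K$. The cost therefore coincides with $Q_{K-1}$ near $X^\circ$, and strong convexity gives $X^*=X^\circ$.

(iii) Write $\sigma_k=\epsilon^{p_k}$ and $r_k=\epsilon^{\nu_k}$. By (10),

$$\nu_{k+1}=1+p_k+\nu_{\alpha(k)},\qquad p_{k+1}=p_k+S(\nu_{\alpha(k)}+\nu_{\beta(k)}).$$

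These sequences do not depend on $K$. Choose $c_2$ so that

$$\nu_k\le c_2\tau^k,\qquad 1+p_k\le c_2(1-\tau^{-d_A})\tau^{k+1}$$

for $k\le\max\{d_A,d_B\}$. If both bounds hold up to some $k\ge\max\{d_A,d_B\}$, then

$$\nu_{k+1}\le c_2(1-\tau^{-d_A})\tau^{k+1}+c_2\tau^{k+1-d_A}=c_2\tau^{k+1},$$

and, by (14),

$$1+p_{k+1}\le c_2\tau^{k+1}\big(1-\tau^{-d_A}+S(\tau^{-d_A}+\tau^{-d_B})\big)=c_2(1-\tau^{-d_A})\tau^{k+2}.$$

The bounds thus hold for all $k$. $\square$

## Appendix C. Proofs of Lemmas 2–4

**Proof of Lemma 2.** We first recall the standard inequality for residue fields. Suppose that bounded elements of $\mathsf F$ satisfy a nonzero polynomial relation over $\mathsf E$. Divide the relation by its coefficient of largest absolute value in the ordered field $\mathbb K$, and let $\epsilon\to0$. The result is a nonzero polynomial relation among their limits over $\bar{\mathsf E}$. Hence

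$$\operatorname{td}(\bar{\mathsf F}\mid\bar{\mathsf E})\le\operatorname{td}(\mathsf F\mid\mathsf E).$$

Apply this to the three steps of the tower $\Bbbk(\epsilon)\subset\mathsf E\subset\mathsf F\subset\Omega$. The three degrees sum to at most $|\theta|$. The three degrees of the limit fields sum to at least $|\theta|$, because $\overline{\Bbbk(\epsilon)}=\Bbbk$ and $\theta\subset\bar\Omega$. All three inequalities are therefore equalities. It also follows that $\bar\Omega$ is algebraic over $\Bbbk(\theta)$. $\square$

**Proof of Lemma 3.** We claim that

$$\operatorname{td}(\mathsf A\mid\mathsf P)+\operatorname{td}(\mathsf B\mid\mathsf P)=\operatorname{td}(\Omega\mid\mathsf P). \tag{C.1}$$

This holds initially, and the inequality $\ge$ always holds. Publishing an element of $\mathsf A\setminus\mathsf P$ lowers the first and third degrees by exactly one. It does not raise the second, which equals $\operatorname{td}(\theta_B\mid\mathsf P)$. The case of $\mathsf B$ is symmetric, so (C.1) is preserved.

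By Lemma 2, (C.1) also holds for the limit fields. Since $\bar\Omega$ is algebraic over $\Bbbk(\theta)$, we obtain

$$\operatorname{td}(\bar{\mathsf A}\mid\bar{\mathsf P})=\operatorname{td}(\bar\Omega\mid\bar{\mathsf B})=\operatorname{td}(\bar{\mathsf A}\mid\bar{\mathsf B}).$$

For $F=\bar{\mathsf P}$ and $F=\bar{\mathsf B}$, write

$$\operatorname{td}(\bar{\mathsf A}\mid F)=\operatorname{td}(A_j\mid F)+\operatorname{td}(\bar{\mathsf A}\mid F(A_j)).$$

Neither summand increases when $\bar{\mathsf P}$ is replaced by $\bar{\mathsf B}$, and their sum is unchanged. Hence each is unchanged. The argument for $B_j$ is symmetric. $\square$

**Proof of Lemma 4.** For a finite real tuple $a$, let $\mathcal T_F(a)$ be the space of tuples $\partial a$, where $\partial$ ranges over the derivations of $\mathbb R$ that vanish on $F$. This real vector space has dimension $\operatorname{td}(a\mid F)$ and a basis with entries in $F(a)$. Indeed, the values of $\partial$ on a transcendence basis chosen from $a$ are free, and the other values follow by differentiating minimal polynomials (Lang, 2002, Chapter VIII, Section 5).

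The inclusion $\mathcal T_{F'}(A)\subset\mathcal T_F(A)$ is an equality, because the dimensions agree. Call this space $\mathcal T$. It has codimension at most $q^2$ in the symmetric matrices and a basis $X_1,\dots,X_t$ with entries in $F(A)$.

Since $w\in(F')^n$, we have $\mathcal T_{F'}(Aw)=\mathcal Tw$. Write its dimension as $n-h$. We must show that $h\le2q$.

The set

$$\mathcal Z=\{y\in\mathbb C^n:\operatorname{rank}[X_1y,\dots,X_ty]\le n-h\}$$

is algebraic, is defined over $F(A)$, and contains $w$. The hypothesis implies $\operatorname{td}(A\mid F(w))=\operatorname{td}(A\mid F)$. By additivity,

$$\operatorname{td}(w\mid F(A))=\operatorname{td}(w\mid F)\ge q .$$

Thus $\dim\mathcal Z\ge q$, and $\mathcal Z$ contains linearly independent vectors $y_1,\dots,y_q$.

Let $U$ be a complement of their span in $\mathbb C^n$, and put

$$U_i=\{u\in U:u^TXy_i=0\text{ for all }X\in\mathcal T\}.$$

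Then $\dim U_i\ge h-q$. Consider the linear map

$$(u_1,\dots,u_q)\mapsto\sum_{i=1}^q(u_iy_i^T+y_iu_i^T)$$

on $U_1\times\dots\times U_q$. It is injective: in a basis consisting of the $y_i$ and a basis of $U$, the $u_i$ are the columns of an off-diagonal block. Its image is orthogonal to $\mathcal T$ under the trace form, which is nondegenerate on complex symmetric matrices. Therefore $q(h-q)\le q^2$, that is, $h\le2q$. $\square$

## Appendix D. Proof of Lemma 5

Let $G$ be $A_h$ with $h=\alpha(k)$, or $B_h$ with $h=\beta(k)$. Put $I_j=\emptyset$ for $j<h$. For $h\le j\le k$, define

$$
I_j=\begin{cases}
\{1,\dots,j-h+1\} & \text{for } G=A_h \text{ in case (a)},\\
\{1,\dots,m\} & \text{for } G=A_h \text{ in case (b)},\\
\{N-j+h,\dots,N\} & \text{for } G=B_h .
\end{cases}
$$

By the choice of $d_A$ and $d_B$, these sets have three properties.

- For $j\ge h$, the set $I_j$ contains the end stage to which $G$ belongs and lies on that side of the cut.
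- For $j\ge h$, a single link joins $I_j$ to its complement.
- A memory copy received outside $I_j$ in iteration $j$ comes from a processor outside $I_{j-1}$. For the second line of the definition, this holds because copies travel only toward $m$.

Let $Y$ consist of the numbers that have left $I_j$ during the sweeps of iteration $j$, for $h\le j\le k$, together with the entries of the vectors $y$ published in those iterations. By (7),

$$|Y|\le(k-h+1)(s+2S)n\le q^2 .$$

Let $\theta'$ be $\theta$ without the entries of $G$, and put $\mathsf E=\langle\theta',Y\rangle$. We show by induction over the events so far that, during iteration $j$, the field $\mathsf E$ contains $\mathsf P$ and the memories of all processors outside $I_j$.

An evaluation outside $I_j$ does not involve $G$ directly. For $j<h$ this follows from (P2), and for $j\ge h$ it follows from the first property above. The centers that it involves lie in $\mathsf P\subset\mathsf E$, so its result lies in $\mathsf E$.

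A memory copy received outside $I_j$ lies in $\mathsf E$ by the third property. A number received there during the sweeps either comes from outside $I_j$ or belongs to $Y$. Every message crossing the cut has its sender or its receiver outside $I_j$, so it also lies in $\mathsf E$.

The matrices published with the moves up to iteration $k$ do not include $G$. A vector $y$ published before iteration $h$ is a rational function of $\epsilon$, $b$, and the matrices with index less than $h$. The later vectors $y$ belong to $Y$. This completes the induction.

By Lemma 2, $\operatorname{td}(\bar{\mathsf E}\mid\Bbbk)\le|\theta'|+q^2$, whereas $\bar{\mathsf E}(G)$ contains $\theta$. Since $\bar{\mathsf P}\subset\bar{\mathsf E}$,

$$\operatorname{td}(G\mid\bar{\mathsf P})\ge\operatorname{td}(G\mid\bar{\mathsf E})\ge|\theta|-|\theta'|-q^2=\tfrac12n(n+1)-q^2.\qquad\square$$
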